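\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{hyp*}{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\Uf}{\mathcal U^f}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\esssup}{\mathop{\rm ess\,sup}}

\begin{document}

\title{Finite Horizon Impulse Control under Unbounded Drift Ambiguity via Sequential Systems of Reflected BSDEs}
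\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study impulse control of a functional stochastic differential equation whose drift is chosen by an adversary through an equivalent change of measure. We prove that an optimal impulse control exists, and that the game has a value, when the adversary's actions range over an arbitrary separable metric space. Growth conditions on the drift and on the running reward are imposed at one reference action only, so the Hamiltonian may be superquadratic or infinite. The rewards may be merely upper semicontinuous. We assume Lipschitz reference dynamics, a compact set of impulses that do not increase the norm of the state outside a ball, costs bounded away from zero, and a polynomial upper bound on the terminal reward. The adversary must keep the corresponding moment of the state finite. The optimal control is extracted from a decreasing sequence of sequential systems of reflected backward stochastic differential equations (RBSDEs). We show that such systems are well posed under uniform integrability of the densities and the data, tightness of the Lipschitz coefficients, and uniform continuity in probability with respect to the control.
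\end{abstract}

\section{Introduction}

In an impulse control problem an operator acts on a random system at stopping times $\tau_1\le\dots\le\tau_N$. At time $\tau_j$ she applies an impulse $\beta_j$ from a compact set $U$ and pays a cost that is bounded away from zero. For Markovian systems the classical tool is the quasi-variational inequality \cite{BL}. Non-Markovian problems were solved in \cite{DHH} for additive impulses (see \cite{HK} for an exponential criterion) and in \cite{JP} for functional stochastic differential equations (FSDEs).

In the robust problem the operator does not know the drift. Between interventions the state follows
\[
dX_t=\big(\mu(t,X)+\sigma(t,X)\theta(t,X,\alpha_t)\big)dt+\sigma(t,X)\,dW^{u,\alpha}_t,
\]
where $\alpha$ is chosen by an adversary (nature) with values in a set $A$, and $W^{u,\alpha}$ is a Brownian motion under a measure $\Q^{u,\alpha}$ given by Girsanov's theorem. An impulse $b$ at time $t$ moves the state to $\Gamma(t,X,b)$. The operator looks for a control $u=(\tau_j,\beta_j)_j$ that maximizes $\inf_\alpha J(u,\alpha)$, where
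\begin{equation}\label{eq:J}
J(u,\alpha):=\E^{u,\alpha}\Big[\int_0^T\phi(t,X^u,\alpha_t)dt+\psi(X^u_T)-\sum_{j=1}^N\ell(\tau_j,X^{[u]_{j-1}}_{\tau_j},\beta_j)\Big]
\end{equation}
and $[u]_{j}$ consists of the first $j$ interventions.

Perninge \cite[Theorem 5.14]{P21} solves this problem when $A$ is compact, $\sigma$ is bounded, $\theta$ grows at most linearly in the state uniformly in the action, and $\phi,\psi,\ell$ are locally Lipschitz in the state. The later paper \cite{P22} allows mutually singular priors, which we do not. However, it requires bounded and uniformly continuous data, and a modulus of continuity for the paths that holds uniformly over the priors. The latter fails when nature can choose arbitrarily large drifts.

These assumptions leave out the models in which nature is penalized instead of constrained. Take $A=\R^d$, $\theta(t,x,a)=a$, and add $|a|^q$ to the running reward. For $q=2$ this is the entropic criterion of \cite{HS}. For $1<q<2$ the Hamiltonian $\inf_a\{\theta\cdot z+\phi\}$ is superquadratic in $z$, and even a single BSDE is then ill posed in general \cite{DHB}. For $q\le 1$ the Hamiltonian takes the value $-\infty$.

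Our main result, Theorem~\ref{thm:main}, covers all these cases. It states that an optimal impulse control exists and that the game has a value. We keep from \cite{P21} the compactness of $U$, the lower bound on $\ell$, the Lipschitz conditions on $\mu,\sigma$ and the growth condition on $\Gamma$. The other hypotheses are relaxed as follows (Assumption~\ref{ass:sde}).
\begin{itemize}
\item The set $A$ is any separable metric space. The coefficients are continuous in the action, and no regularity in the state is required to be uniform over $A$.
\item At one reference action the drift satisfies a one-sided linear bound and $\phi$ a polynomial upper bound. At the other actions there is no growth condition, and the dynamics may explode. The volatility may be unbounded.
\item The functions $\phi$, $\psi$ and $-\ell$ may be merely upper semicontinuous, and $\psi$ needs a polynomial bound from above only.
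\end{itemize}
Nature may use every control that defines an equivalent probability measure under which $\phi^+$ and the relevant power of the state are integrable. In this generality nature need not have an optimal response (Remark~\ref{rem:example}). Proposition~\ref{prop:compact} recovers the optimal pair of \cite{P21} under assumptions that are still weaker than those made there.

As in \cite{P21}, we work with a system of RBSDEs indexed by impulse controls $v$. With $\bar v$ the time of the last intervention in $v$, it reads
\begin{equation}\label{eq:system}
\begin{cases}
Y^v_t=\xi^v\vee S^v_T+\int_t^Tf^v(s,Y^v_s,Z^v_s)ds-\int_t^TZ^v_sdW_s+K^v_T-K^v_t,& t\in[\bar v,T],\\
Y^v_t\ge S^v_t:=\max_{b\in U}\{Y^{v\circ(t,b)}_t-c^v(t,b)\},& t\in[\bar v,T],\\
\int_{\bar v}^T(Y^v_t-S^v_t)dK^v_t=0.
\end{cases}
\end{equation}
RBSDEs were introduced in \cite{EK}, and finite systems of this type describe optimal switching \cite{HZ,HT}. In \cite[Theorem 4.21]{P21} the system is solved under an exponential moment condition on the stochastic Lipschitz coefficient, moments of all orders for the data, H\"older estimates in $v$ of Kolmogorov type, and a compatibility condition at $T$. Theorem~\ref{thm:system} replaces the moment conditions by tightness and uniform integrability, and the H\"older estimates by uniform continuity in probability. It needs no compatibility condition.

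The Picard scheme and the pattern of the verification argument come from \cite{DHH,HZ,HT,P21}. Domination by a sublinear driver is taken from \cite{CHMP}. Uniform integrability under a set of priors was used for a single equation with a constant Lipschitz coefficient in \cite{RTY}, and uniform continuity along stopping times appears for multiple stopping in \cite{KQR}. Monotone approximation of singular drivers goes back to \cite{Peng}. The closest idea to our last step is in \cite{BKY}, where a penalized robust stopping problem is approximated by problems with bounded drifts. There the barrier is fixed, so the approximating stopping times are monotone. Here the barrier decreases together with the value, and the intervention times have no reason to converge. We show that their lower limit, taken one intervention at a time, is optimal.

Section~\ref{sec:prelim} fixes the notation and the notion of a solution. Section~\ref{sec:single} treats a single reflected equation, and Section~\ref{sec:system} solves \eqref{eq:system}. The robust control problem is solved in Section~\ref{sec:robust}.

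\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\F,\Prob)$ carry a $d$-dimensional Brownian motion $W$ with augmented filtration $(\F_t)_{0\le t\le T}$, where $\F=\F_T$. Let $U$ be a compact metric space and fix $b_0\in U$. We use the following notation.
\begin{itemize}
\item $\T$ is the set of stopping times with values in $[0,T]$, $\T_\eta:=\{\tau\in\T:\tau\ge\eta\}$, and $\I(\tau)$ is the set of $\F_\tau$-measurable $U$-valued random variables.
\item A control is a sequence $u=(\tau_j,\beta_j)_{j\ge1}$. The $\tau_j$ are non-decreasing stopping times with values in $[0,T]\cup\{\infty\}$, and $\beta_j\in\I(\tau_j\wedge T)$ equals $b_0$ on $\{\tau_j=\infty\}$. We put $N(t):=\#\{j:\tau_j\le t\}$ and $N:=N(T)$.
\item $\Uf$ is the set of controls with $N<\infty$ a.s., $\V^n$ is the set of those with $N\equiv n$, and $\V:=\bigcup_n\V^n$. The element of $\V^0$ is denoted by $\emptyset$.
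\item For $v\in\V^n$ we put $\bar v:=\tau_n$, with $\tau_0:=0$. For $\tau\in\T$ and $\beta\in\I(\tau)$, the control $v\circ(\tau,\beta)\in\V^{n+1}$ is $v$ followed by $(\tau\vee\bar v,\beta)$.
\item $[u]_n:=(\tau_j\wedge T,\beta_j)_{j\le n}\in\V^n$, and $u(t)$ is the list of interventions made in $[0,t]$. For a family $(Y^v)_{v\in\V}$ we write $Y^{u(t)}_t:=Y^{[u]_n}_t$ on $\{N(t)=n\}$.
\item Unless stated otherwise, random variables converge in $\Prob$-probability. A family is \emph{tight} if it is bounded in $\Prob$-probability.
\item We write $v_i\approx v_i'$ if both sequences lie in one $\V^n$ and the distances between corresponding times, and between corresponding impulses, tend to $0$.
\item A \emph{field} on $[\eta,T]$ is an adapted real random function on $[\eta,T]\times U$ that is a.s.\ jointly continuous.
\item $D^\zeta_t:=\exp(\int_0^t\zeta\,dW-\frac12\int_0^t|\zeta|^2ds)$. If $\E[D^\zeta_T]=1$, then $\Q^\zeta:=D_T^\zeta\cdot\Prob$, with expectation $\E^\zeta$ and Brownian motion $W^\zeta:=W-\int_0^\cdot\zeta\,ds$.
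\item A process is of class (D) if its values at stopping times are uniformly integrable. The letter $C$ denotes a constant that may change from line to line.
\end{itemize}

We fix a constant $\kappa\ge0$.

\begin{defn}
An \emph{ambiguity set} is a progressively measurable map $\Theta$ from $[0,T]\times\Omega$ to the non-empty compact subsets of $\R^d$. We write $\zeta\in\Theta$ for its progressive selections, and put
\[
g_t(z):=\max_{e\in\Theta_t}e\cdot z,\qquad L_t:=\max_{e\in\Theta_t}|e|.
\]
A family $(\Theta^i)$ is \emph{tame} if the variables $\int_0^T|L^i_t|^2dt$ are tight, and the densities $D^\zeta_T$, over all $i$ and all $\zeta\in\Theta^i$, have mean one and are uniformly integrable. A progressively measurable driver $f$ is \emph{dominated} by $\Theta$ if
\[
f(t,y,z)-f(t,y',z')\le\kappa|y-y'|+g_t(z-z')\quad\text{for all }y,y',z,z'.
\]
\end{defn}

The stochastic Lipschitz condition is the case where $\Theta_t$ is a ball centred at $0$. Given a tame family $(\Theta^u)_{u\in\Uf}$, we put $\hat\E^u:=\sup_{\zeta\in\Theta^u}\E^\zeta$.

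\begin{defn}\label{def:solution}
A \emph{solution} of \eqref{eq:system} is a family $(Y^v,Z^v,K^v)_{v\in\V}$ of progressive processes on $[\bar v,T]$ that satisfies \eqref{eq:system} and has the following properties.
\begin{enumerate}[(i)]
\item $Y^v$ and $K^v$ are continuous, $K^v$ is non-decreasing, $K^v_{\bar v}=0$, and $\int_{\bar v}^T|Z^v_t|^2dt<\infty$ a.s.
\item There is a field $h^v$ on $[\bar v,T]$ with $h^v(\tau,\beta)=Y_\tau^{v\circ(\tau,\beta)}$ for all $\tau\in\T_{\bar v}$ and $\beta\in\I(\tau)$. The barrier is $S^v_t=\max_b\{h^v(t,b)-c^v(t,b)\}$.
\item $\lim_{M\to\infty}\sup_{u\in\Uf,\,\tau\in\T}\hat\E^u\big[(|Y^{u(\tau)}_\tau|-M)^+\big]=0$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:tools}
\begin{enumerate}[(a)]
\item Let $(\Theta^i)$ be tame, let $\zeta_i\in\Theta^i$ and let $B_i\in\F$. Then $\Prob(B_i)\to0$ if and only if $\Q^{\zeta_i}(B_i)\to0$.
\item Let $h_i$ be fields on $[\eta_i,T]$. If $h_i(\tau_i,\beta_i)^+\to0$ for all $\tau_i\in\T_{\eta_i}$ and $\beta_i\in\I(\tau_i)$, then $\sup_{t,b}h_i(t,b)^+\to0$.
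\end{enumerate}
\end{lem}

\begin{proof}
(a) One implication is uniform integrability. For the other, $\log D_T^{\zeta_i}$ is tight because $\int_0^T|\zeta_i|^2dt$ is, and $\Prob(B_i)\le\Prob(D^{\zeta_i}_T<\epsilon)+\Q^{\zeta_i}(B_i)/\epsilon$.

(b) Let $\tau_i$ be the first time at which $\max_bh_i(t,b)\ge\epsilon$, or $T$ if there is none, and let $\beta_i$ be a maximizer at $\tau_i$. Then $\{\sup h_i\ge\epsilon\}=\{h_i(\tau_i,\beta_i)\ge\epsilon\}$.
\end{proof}

\subsection{Prior results}

\begin{thm}[\cite{EK,PP}]\label{thm:EK}
Let $\xi\in L^2(\F_T)$. Let $f$ be progressively measurable and Lipschitz in $(y,z)$ with a deterministic constant, with $\E\int_0^T|f(t,0,0)|^2dt<\infty$. Let $S$ be continuous and adapted, with $\E[\sup_t(S_t^+)^2]<\infty$ and $S_T\le\xi$. Then there is a unique progressive triple $(Y,Z,K)$, with $K$ continuous and non-decreasing from $0$ and $\E[\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt+K_T^2]<\infty$, such that
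\[
dY_t=-f(t,Y_t,Z_t)dt+Z_tdW_t-dK_t,\quad Y_T=\xi,\quad Y\ge S,\quad\textstyle\int_0^T(Y_t-S_t)dK_t=0.
\]
The same holds without a barrier, with $K=0$.
\end{thm}

We also use two selection theorems \cite[Chapter 18]{AB}. A Carath\'eodory function has a measurable maximizer over a measurable map with non-empty compact values. Over a complete probability space, a measurable subset of $\Omega\times U$ with non-empty sections has a measurable selection.

\section{Reflected BSDEs with dominated drivers}\label{sec:single}

In this section $\Theta$ is a tame ambiguity set. Let $\eta\le\tau$ belong to $\T$. Our comparisons concern processes of the form
\begin{equation}\label{eq:Delta}
\Delta_t=x-\int_\eta^t\nu_sds+\int_\eta^tV_sdW_s+I_t,\qquad \nu_t\le\kappa|\Delta_t|+g_t(V_t)+\varphi_t,\qquad t\in[\eta,\tau].
\end{equation}
Here $x$ is $\F_\eta$-measurable, $\varphi\ge0$ is progressive, and $I\ge0$ is adapted, c\`adl\`ag and non-decreasing.

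\begin{lem}\label{lem:basic}
Suppose that \eqref{eq:Delta} holds and that $\Delta^+$ is of class (D) under every $\Q^\zeta$, $\zeta\in\Theta$. Then for some $\zeta\in\Theta$,
\[
x+e^{-\kappa T}\E^\zeta[I_\tau|\F_\eta]\le e^{\kappa T}\E^\zeta\Big[\Delta_\tau^++\int_\eta^\tau\varphi_sds\,\Big|\,\F_\eta\Big].
\]
\end{lem}

\begin{proof}
Choose $\zeta\in\Theta$ with $\zeta\cdot V=g(V)$ on $[\eta,\tau]$, and let $e_t:=\exp(\kappa\int_\eta^t{\rm sgn}(\Delta_s)ds)$. Integration by parts gives
\[
e_t\Delta_t\ge x+e^{-\kappa T}I_t-e^{\kappa T}\int_\eta^t\varphi_sds+\int_\eta^te_sV_sdW^\zeta_s.
\]
Evaluate this at $\rho_n:=\tau\wedge\inf\{t\ge\eta:\int_\eta^t|V_s|^2ds\ge n\}$ and take conditional expectations. Almost surely $\rho_n=\tau$ for large $n$, so $\Delta^+_{\rho_n}\to\Delta^+_\tau$ in $L^1(\Q^\zeta)$. The other terms converge monotonically.
\end{proof}

\begin{lem}\label{lem:vanish}
Let $(\Theta^i)$ be tame, and let $\Delta^i$ satisfy \eqref{eq:Delta} with $\Theta^i,\eta_i,\tau_i,x_i,\varphi^i$. Suppose that $\Delta^i\le M$ for a constant $M$, and that $(\Delta^i_{\tau_i})^++\int_{\eta_i}^{\tau_i}\varphi^i_sds\to0$. Then $x_i^+\to0$.
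\end{lem}

\begin{proof}
Replace $\tau_i$ by its minimum with the first time at which $\int_{\eta_i}^t\varphi^i_sds=1$. This changes $\tau_i$ on events of vanishing probability. The variables $(\Delta^i_{\tau_i})^++\int_{\eta_i}^{\tau_i}\varphi^i_sds$ are now uniformly bounded and still tend to $0$. Lemmas~\ref{lem:basic} and~\ref{lem:tools}(a) give $\E^{\zeta_i}[x_i^+]\to0$ for suitable $\zeta_i\in\Theta^i$. Now apply Lemma~\ref{lem:tools}(a) again.
\end{proof}

\begin{lem}\label{lem:energy}
Let $dY^i=-\nu^idt+Z^idW-dK^i$ on $[\eta_i,T]$, where $K^i$ is continuous and non-decreasing from $0$, and $|\nu^i|\le\varphi^i+L^i|Z^i|$ with $\varphi^i,L^i\ge0$. If $\sup_t|Y^i_t|+\int_{\eta_i}^T(\varphi^i+|L^i|^2)dt$ is tight, then so is $\int_{\eta_i}^T|Z^i|^2dt+K^i_T$.
\end{lem}

\begin{proof}
Let $\rho_i$ be the first time at which $|Y^i_t|+\int_{\eta_i}^t(\varphi^i+|L^i|^2)ds\ge M$, or $T$ if there is none. Apply It\^o's formula to $(Y^i-M)^2$ on $[\eta_i,\rho_i]$. The term $-2(Y^i-M)dK^i$ is non-negative, and $4ML^i|Z^i|\le8M^2|L^i|^2+\frac12|Z^i|^2$. After localization we obtain
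\[
\tfrac12\,\E\int_{\eta_i}^{\rho_i}|Z^i_t|^2dt\le8M^2+8M^3.
\]
Since $\sup_i\Prob(\rho_i<T)\to0$ as $M\to\infty$, the integrals of $|Z^i|^2$ are tight. The equation then gives tightness of $K^i_T$.
\end{proof}

Let $f$ be dominated by $\Theta$, with $\int_0^T|f(t,0,0)|dt<\infty$ a.s., and let $S$ be continuous and adapted on $[\eta,T]$. We consider, either on $[0,T]$ or on $[\eta,T]$, the equation
\begin{equation}\label{eq:rbsde}
dY_t=-f(t,Y_t,Z_t)dt+Z_tdW_t-dK_t,\qquad Y\ge S\text{ on }[\eta,T],\qquad\int_\eta^T(Y_t-S_t)dK_t=0,
\end{equation}
where $K$ is continuous, non-decreasing and zero up to time $\eta$.

\begin{lem}\label{lem:closure}
Let $(Y^n,Z^n,K^n)$ solve \eqref{eq:rbsde} with driver $f+\epsilon^n_t$ and barrier $S^n$, where $\int|\epsilon^n_t|dt\to0$. Suppose that $Y^n\to Y$ and $S^n\to S$ uniformly in time, in probability. Then $(Y,Z,K)$ solves \eqref{eq:rbsde} for some $(Z,K)$.
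\end{lem}

\begin{proof}
By Lemma~\ref{lem:energy}, the quadratic variations of the $Y^n$ and the total variations of their finite variation parts are tight. Hence $\int(Y^n-Y^{n'})\,d(Y^n-Y^{n'})\to0$ as $n,n'\to\infty$. It\^o's formula for $(Y^n-Y^{n'})^2$ then gives $\int|Z^n-Z^{n'}|^2dt\to0$. Let $Z$ be the limit. As $\int L^2dt<\infty$, both integrals in the equation converge uniformly in time, and therefore so does $K^n$. Along a subsequence all these convergences hold a.s., and the last condition in \eqref{eq:rbsde} passes to the limit.
\end{proof}

For $M>0$, let $y$ denote the solution of $y'=-\kappa y-M$, $y(T)=M$.

\begin{prop}\label{prop:single}
Suppose that $|\xi|\le M$, $|f(\cdot,0,0)|\le M$, $S\le y$ and $S_T\le\xi$. Then \eqref{eq:rbsde} has a unique solution on $[0,T]$ with $Y$ bounded and $Y_T=\xi$, and it satisfies $|Y|\le y$. If two such sets of data $(\xi,f,\eta,S)$ agree on $[\rho,T]$ on an event $B\in\F_\rho$, then so do the solutions.
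\end{prop}

\begin{proof}
Let $Y,Y'$ be bounded solutions as in the last statement, and let $\rho'\in\T_\rho$. Apply Lemma~\ref{lem:basic} to $\one_B(Y-Y')$, from $\rho'$ until $Y$ first meets its barrier or time runs out. This gives $Y_{\rho'}\le Y'_{\rho'}$ on $B$. By symmetry we obtain the last statement, and with it uniqueness.

For existence we may replace $S$ by $S\vee(-y(0)-1)$, since a solution with $|Y|\le y$ does not reach that level. Let $f^n:=\one_{\{L\le n\}}f$. Extend $S$ to $[0,\eta]$ by $\E[S_\eta|\F_t]$, apply Theorem~\ref{thm:EK} with driver $f^n$, and keep the solution on $[\eta,T]$. Continue it backwards to time $0$ without reflection. This gives a square integrable solution $(Y^n,Z^n,K^n)$ of \eqref{eq:rbsde} with driver $f^n$.

The driver $f^n$ is dominated by the bounded set $\one_{\{L\le n\}}\Theta$, whose densities are bounded in $L^2$. Hence Lemma~\ref{lem:basic} applies, with $\varphi=0$, to $-Y^n-y$ up to time $T$, and to $Y^n-y$ up to the first contact with $S$. It gives $|Y^n|\le y$. By Lemma~\ref{lem:energy} the integrals $\int|Z^n|^2dt$ are tight, so $\epsilon^n:=(f^n-f)(\cdot,Y^n,Z^n)$ satisfies
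\[
\int_0^T|\epsilon^n_t|dt\le\int_0^T\one_{\{L_t>n\}}(C+L_t|Z^n_t|)dt\to0.
\]
Apply Lemma~\ref{lem:vanish} to $Y^n-Y^{n'}$ with $\varphi=|\epsilon^n|+|\epsilon^{n'}|$, from arbitrary stopping times until $Y^n$ first meets $S$ or time runs out. By Lemma~\ref{lem:tools}(b), $(Y^n)$ is uniformly Cauchy in probability. Lemma~\ref{lem:closure} completes the proof.
\end{proof}

\section{Sequential systems of reflected BSDEs}\label{sec:system}

\subsection{Assumptions}

\begin{ass}\label{ass:data}
\begin{enumerate}[(i)]
\item The family $(\Theta^u)_{u\in\Uf}$ is tame, $f^u$ is dominated by $\Theta^u$, and $\xi^u$ is $\F_T$-measurable. For $v\in\V$, $c^v$ is a field on $[\bar v,T]$ with $c^v\ge\delta$, where $\delta>0$ is a constant.
\item We have $(\Theta^u_t,f^u(t,\cdot))=(\Theta^{u'}_t,f^{u'}(t,\cdot))$ for a.e.\ $(t,\omega)$ such that $u(t)=u'(t)$. Moreover, $\xi^u=\xi^{u'}$ a.s.\ on $\{u=u'\}$, and $c^v=c^{v'}$ a.s.\ on $\{v=v'\}$.
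\item If $v_i\approx v_i'$, then $\xi^{v_i}-\xi^{v_i'}\to0$ and
\[
\int_0^T|(f^{v_i}-f^{v_i'})(t,y^i_t,z^i_t)|dt\to0
\]
for all progressive $y^i,z^i$ with $y^i$ uniformly bounded and $\int_0^T|z^i|^2dt$ tight. If $v_i\circ(\tau_i,\beta_i)\approx v_i'\circ(\tau_i',\beta_i')$ with $\tau_i\ge\bar v_i$ and $\tau_i'\ge\bar v_i'$, then $c^{v_i}(\tau_i,\beta_i)-c^{v_i'}(\tau_i',\beta_i')\to0$.
\item As $M\to\infty$,
\[
\varepsilon(M):=\sup_{u\in\Uf}\hat\E^u\Big[(|\xi^u|-M)^++\int_0^T(|f^u(t,0,0)|-M)^+dt\Big]\to0.
\]
\end{enumerate}
\end{ass}

This assumption is in force throughout the section. We refer to (ii) as \emph{causality}. It implies that two controls with the same interventions before $\tau$ have the same priors on $\F_\tau$.

\begin{rem}
Assumption 4.4 of \cite{P21} implies Assumption~\ref{ass:data}, with $\Theta^u_t$ the centred ball of radius $L^u_t$. Here we read $L^u$ as causal in $u$, as it is in the application there, and obtain the data at random controls by substitution. Indeed, the densities are bounded in some $L^{q'}$ with $q'>1$ and the data are bounded in every $L^p$. Also $\xi$, the modulus of $f$ and, by Kolmogorov's theorem, $c$ are pathwise uniformly continuous on the compact set of deterministic controls of a given length.

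Two conventions differ from \cite{P21}. We impose the equation for $v\in\V$ only on $[\bar v,T]$. This is a closed subsystem, and it is all that the control problem uses. Further, our uniqueness class is given by Definition~\ref{def:solution}(iii) instead of a bound on $\E[\sup_t|Y_t^v|^2]$.
\end{rem}

\subsection{An approximating sequence}

In this subsection the data are \emph{bounded}, meaning that $|\xi^u|\le M$ and $|f^u(\cdot,0,0)|\le M$ for all $u$. Let $(Y^{v,0},Z^{v,0})$ be the bounded solution on $[0,T]$ of the BSDE with data $(\xi^v,f^v)$. This is the case $\eta=T$ of Proposition~\ref{prop:single}. We define the further iterates on all of $[0,T]$, by induction under the following hypothesis.

\begin{hyp*}[H.$k$]
The processes $Y^{v,k}$, $v\in\V$, are defined and satisfy $|Y^{v,k}|\le y$. Moreover:
\begin{enumerate}[(a)]
\item if $\rho\in\T$, $B\in\F_\rho$ and $v=v'$ on $B$, then $Y^{v,k}=Y^{v',k}$ on $[\rho,T]$ on $B$;
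\item if $v_i\approx v_i'$, then $\sup_{t\le T}|Y^{v_i,k}_t-Y^{v_i',k}_t|\to0$.
\end{enumerate}
\end{hyp*}

The next lemma takes the place of Kolmogorov's theorem.

\begin{lem}\label{lem:field}
Under {\rm H.$k$}, for every $v\in\V$ there is a field $h^{v,k}$ on $[\bar v,T]$ with $h^{v,k}(\tau,\beta)=Y_\tau^{v\circ(\tau,\beta),k}$ for all $\tau\in\T_{\bar v}$ and $\beta\in\I(\tau)$.
\end{lem}

\begin{proof}
For $n\ge1$, take a finite continuous partition of unity $(\lambda_r)$ on $[0,T]\times U$ whose supports have diameter at most $1/n$. Let $(t_r,b_r)$ be a point of the support of $\lambda_r$ with maximal time coordinate. Define the field
\[
h_n(t,b):=\sum_r\lambda_r(t,b)\,Y_t^{v\circ(t_r,b_r),k}.
\]
Given $(\tau,\beta)$, let $R$ be the least index that maximizes $|Y_\tau^{v\circ(t_r,b_r),k}-Y_\tau^{v\circ(\tau,\beta),k}|$ among those with $\lambda_r(\tau,\beta)>0$. Then $R$ is $\F_\tau$-measurable and $t_R\ge\tau$, so $t_R\in\T$ and $b_R\in\I(t_R)$. By (a),
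\[
|h_n(\tau,\beta)-Y_\tau^{v\circ(\tau,\beta),k}|\le|Y_\tau^{v\circ(t_R,b_R),k}-Y_\tau^{v\circ(\tau,\beta),k}|.
\]
By (b), the right-hand side tends to $0$ as $n\to\infty$, even if $(\tau,\beta)$ depends on $n$. Lemma~\ref{lem:tools}(b) shows that $(h_n)$ is uniformly Cauchy in probability. Its limit is the required field.
\end{proof}

Under H.$k$ we put $S^{v,k+1}_t:=\max_b\{h^{v,k}(t,b)-c^v(t,b)\}\le y(t)$. Let $(Y^{v,k+1},Z^{v,k+1},K^{v,k+1})$ be given by Proposition~\ref{prop:single}, with driver $f^v$, barrier $S^{v,k+1}$ on $[\bar v,T]$ and terminal value $\xi^v\vee S_T^{v,k+1}$.

\begin{prop}
Hypothesis {\rm H.$k$} holds for all $k\ge0$.
\end{prop}

\begin{proof}
The bound and (a) follow by induction from Proposition~\ref{prop:single} and causality. Indeed, (a) at level $k$ makes the fields $h^{v,k}$ and $h^{v',k}$ agree on $B$ from time $\rho\vee\bar v$ on.

We prove (b) at level $k$, assuming H.$(k-1)$ if $k\ge1$. Let $v_i\approx v_i'$, and write $Y^i:=Y^{v_i,k}$ and $\tilde Y^i:=Y^{v_i',k}$. By symmetry and Lemma~\ref{lem:tools}(b), it suffices to show that $(Y^i_{\eta_i}-\tilde Y^i_{\eta_i})^+\to0$ for arbitrary $\eta_i\in\T$. Let $\tau_i$ be the first time in $[\eta_i\vee\bar v_i,T]$ at which $Y^i$ meets its barrier. Put $\tau_i:=T$ if there is none or if $k=0$. We claim that
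\begin{equation}\label{eq:claim}
(Y^i_{\tau_i}-\tilde Y^i_{\tau_i})^+\to0.
\end{equation}
Given this, apply Lemma~\ref{lem:vanish} to $Y^i-\tilde Y^i$ on $[\eta_i,\tau_i]$, with the sets $\Theta^{v_i'}$ and $\varphi^i=|(f^{v_i}-f^{v_i'})(\cdot,Y^i,Z^{v_i,k})|$. We have $\int\varphi^idt\to0$ by Lemma~\ref{lem:energy} and Assumption~\ref{ass:data}(iii), so (b) follows.

It remains to prove \eqref{eq:claim}. Where the barrier is not met, the difference is at most $\xi^{v_i}-\xi^{v_i'}$. This settles $k=0$. For $k\ge1$, let $\beta_i\in\I(\tau_i)$ attain the maximum in $S^{v_i,k}_{\tau_i}$, and put
\[
\tau_i':=\tau_i\vee\bar v_i',\qquad w_i:=v_i\circ(\tau_i,\beta_i),\qquad w_i':=v_i'\circ(\tau_i',\beta_i),\qquad c_i:=c^{v_i}(\tau_i,\beta_i).
\]
Since $0\le\tau_i'-\tau_i\le|\bar v_i-\bar v_i'|$, we have $w_i\approx w_i'$. On $[\tau_i,\tau_i']$ consider $\Delta^i:=Y^{w_i',k-1}-\tilde Y^i-c_i\le2y(0)$. Neither process is reflected there, and both have driver $f^{v_i'}$. Hence \eqref{eq:Delta} holds with $\varphi=2\kappa y(0)$. The barrier inequality for $\tilde Y^i$ gives $\Delta^i_{\tau_i'}\le c^{v_i'}(\tau_i',\beta_i)-c_i\to0$. By Lemma~\ref{lem:vanish}, $(\Delta^i_{\tau_i})^+\to0$. Where the barrier is met,
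\[
Y^i_{\tau_i}-\tilde Y^i_{\tau_i}=\big(Y^{w_i,k-1}_{\tau_i}-Y^{w_i',k-1}_{\tau_i}\big)+\Delta^i_{\tau_i},
\]
and \eqref{eq:claim} follows from H.$(k-1)$.
\end{proof}

\subsection{Convergence of the scheme}

We first describe how a solution behaves along a control. Let $v\in\V^n$ and $\eta\in\T_{\bar v}$. Let $\Uf_{v,\eta}$ be the set of $u\in\Uf$ that begin with $v$ and have $\tau_{n+1}\ge\eta$. For such $u$ and a solution of \eqref{eq:system}, put
\[
P_t:=Y_t^{u(t)},\qquad V_t:=Z_t^{u(t)},\qquad \Xi^u_t:=\sum_{n<j\le N(t)}c^{[u]_{j-1}}(\tau_j,\beta_j).
\]
Between interventions $P$ follows one of the equations in \eqref{eq:system}, whose driver there is $f^u$ by causality. By the barrier inequality, each intervention raises $P$ by at most its cost. Therefore $P_T\ge\xi^u$ and
\begin{equation}\label{eq:paste}
P_t=Y^v_\eta-\int_\eta^tf^u(s,P_s,V_s)ds+\int_\eta^tV_sdW_s+\Xi^u_t-G_t,\qquad t\in[\eta,T],
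\end{equation}
where $G\ge0$ is adapted, c\`adl\`ag and non-decreasing.

The \emph{greedy control} from $(v,\eta)$ is defined as follows. Its time $\tau_{n+1}$ is the first time in $[\eta,T]$ at which $Y^v=S^v$, or $\infty$ if there is none. The impulse $\beta_{n+1}$ attains the maximum in the barrier. On $\{\tau_{n+1}<\infty\}$ the rule is repeated from $([u]_{n+1},\tau_{n+1})$, and so on. As long as this rule is followed, $G=0$. If the rule stops producing interventions, then $P_T=\xi^u$.

The same statements hold for the $k$-th Picard iterate and at most $k$ new interventions, if $Y^{[u]_{n+j},k-j}$ is used after $j$ of them.

\begin{lem}\label{lem:count}
For the greedy control of a solution, $\Prob(\tau_{n+l}<\infty)\to0$ as $l\to\infty$, uniformly in $(v,\eta)$. For bounded data this also holds for the $k$-th Picard iterate, uniformly in $k\ge l$.
\end{lem}

\begin{proof}
Let $u\in\Uf_{v,\eta}$ be the greedy control cut after $l$ new interventions, and let $\tau:=\tau_{n+l}\wedge T$. Apply Lemma~\ref{lem:basic} to $P$ on $[\eta,\tau]$, with $I=\Xi^u$. For some $\zeta\in\Theta^u$,
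\[
\delta l\,\Q^\zeta(\tau_{n+l}<\infty)\le e^{2\kappa T}\E^\zeta\Big[|Y^v_\eta|+|P_\tau|+\int_0^T|f^u(t,0,0)|dt\Big]\le C.
\]
The last bound follows from Definition~\ref{def:solution}(iii), causality and Assumption~\ref{ass:data}(iv). For the iterates it follows from $|Y^{v,k}|\le y$. Now use Lemma~\ref{lem:tools}(a).
\end{proof}

\begin{prop}\label{prop:bounded}
For bounded data, \eqref{eq:system} has a solution with $|Y^v|\le y$.
\end{prop}

\begin{proof}
Take $v_i\in\V$, $\eta_i\in\T_{\bar v_i}$ and $k_i,k_i'\to\infty$, and put $l_i:=k_i\wedge k_i'$. Let $u_i$ be the greedy control of the $k_i$-th iterate from $(v_i,\eta_i)$, cut after $l_i$ new interventions. Let $B_i$ be the event that all $l_i$ take place. Let $\rho_i$ be the time of the last one on $B_i$, and $T$ otherwise.

Along $u_i$, subtract \eqref{eq:paste} for the $k_i'$-th iterate from \eqref{eq:paste} for the $k_i$-th. The costs cancel. The difference $\Delta^i$ is bounded and satisfies \eqref{eq:Delta} on $[\eta_i,\rho_i]$ with $\varphi=0$. Outside $B_i$ we have $\Delta^i_{\rho_i}\le0$, and $\Prob(B_i)\to0$ by Lemma~\ref{lem:count}. Lemma~\ref{lem:vanish} and symmetry give
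\[
Y^{v_i,k_i}_{\eta_i}-Y^{v_i,k_i'}_{\eta_i}\to0.
\]
Use this with $v_i=v$ and with $v_i=v\circ(\eta_i,\beta_i)$. By Lemma~\ref{lem:tools}(b), $Y^{v,k}$ and $h^{v,k}$ converge uniformly on $[\bar v,T]$ and $[\bar v,T]\times U$, in probability. The limits satisfy Definition~\ref{def:solution}(ii) and the terminal condition, and Lemma~\ref{lem:closure} gives the equation.
\end{proof}

\subsection{Uniqueness and verification}

\begin{lem}\label{lem:comparison}
Let $(\xi,f,c)$ and $(\tilde\xi,\tilde f,\tilde c)$ satisfy Assumption~\ref{ass:data} with the same sets $\Theta^u$, and let $c\ge\tilde c$. If $Y$ and $\tilde Y$ are corresponding solutions, then
\[
\sup_{u\in\Uf,\,\eta\in\T}\hat\E^u\big[(Y_\eta^{u(\eta)}-\tilde Y_\eta^{u(\eta)})^+\big]\le e^{\kappa T}\sup_{u\in\Uf}\hat\E^u\Big[(\xi^u-\tilde\xi^u)^++\int_0^T\varphi^u_tdt\Big],
\]
where $\varphi^u_t:=\sup_{y,z}(f^u-\tilde f^u)^+(t,y,z)$.
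\end{lem}

\begin{proof}
Fix $u$, $\eta$ and $\zeta\in\Theta^u$. Let $B_n:=\{N(\eta)=n\}\in\F_\eta$, and let $\eta_n$ equal $\eta$ on $B_n$ and $T$ elsewhere. The greedy control $u_n$ of $Y$ from $([u]_n,\eta_n)$ belongs to $\Uf$ by Lemma~\ref{lem:count}. Along it, the difference of the two versions of \eqref{eq:paste} satisfies \eqref{eq:Delta}, with $\varphi=\varphi^{u_n}$ and $I=\Xi^{u_n}-\tilde\Xi^{u_n}+\tilde G$. Lemma~\ref{lem:basic} gives $\zeta_n\in\Theta^{u_n}$ such that, on $B_n$,
\[
(Y^{[u]_n}_\eta-\tilde Y^{[u]_n}_\eta)^+\le e^{\kappa T}\E^{\zeta_n}\Big[(\xi^{u_n}-\tilde\xi^{u_n})^++\int_\eta^T\varphi^{u_n}_tdt\,\Big|\,\F_\eta\Big].
\]
Let $\hat u:=u_n$ on $B_n$. This is an element of $\Uf$, since it agrees with $u$ before $\eta$ and $B_n\in\F_\eta$. Let $\hat\zeta$ equal $\zeta$ before $\eta$, and $\zeta_n$ on $B_n$ afterwards. By causality $\hat\zeta\in\Theta^{\hat u}$, and on $B_n$ we may replace $(u_n,\zeta_n)$ by $(\hat u,\hat\zeta)$ in the last display. Now take $\E^{\hat\zeta}$.
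\end{proof}

\begin{defn}
For $u\in\Uf_{v,\eta}$, consider the BSDE with costs
\[
\tilde P_t=\xi^u+\int_t^Tf^u(s,\tilde P_s,\tilde V_s)ds-\int_t^T\tilde V_sdW_s-(\Xi^u_T-\Xi^u_t),\qquad t\in[\eta,T].
\]
By Lemma~\ref{lem:basic}, it has at most one solution that is of class (D) under every $\Q^\zeta$, $\zeta\in\Theta^u$. The \emph{reward} of $u$ is $R^{v,u}_\eta:=\tilde P_\eta-\Xi^u_\eta$ if there is one, and $-\infty$ otherwise.
\end{defn}

\begin{thm}\label{thm:system}
Under Assumption~\ref{ass:data}, the system \eqref{eq:system} has a unique solution. For $v\in\V$ and $\eta\in\T_{\bar v}$, the greedy control $u^*$ belongs to $\Uf_{v,\eta}$ and
\[
Y^v_\eta=R^{v,u^*}_\eta=\esssup_{u\in\Uf_{v,\eta}}R^{v,u}_\eta.
\]
On $\{v=v'\}$ we have $(Y^v,Z^v)=(Y^{v'},Z^{v'})$. If $\xi^v\ge\xi^{v\circ(T,\beta)}-c^v(T,\beta)$ for all $v\in\V$ and $\beta\in\I(T)$, then $Y^v_T=\xi^v$.
\end{thm}

\begin{proof}
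Lemma~\ref{lem:comparison} gives uniqueness of $Y$, and hence of $Z$ and $K$.

For existence, let $\pi_M$ be the projection of $\R$ on $[-M,M]$, and put $f_0^u:=f^u(\cdot,0,0)$. The data $(\pi_M\xi^u,\,f^u-f^u_0+\pi_Mf_0^u,\,c)$ are bounded and satisfy Assumption~\ref{ass:data}. Let $Y^{(M)}$ be their solution from Proposition~\ref{prop:bounded}. For $M'\ge M$, Lemma~\ref{lem:comparison} gives
\begin{equation}\label{eq:cauchy}
\sup_{u,\eta}\hat\E^u\big[|Y_\eta^{u(\eta),(M')}-Y_\eta^{u(\eta),(M)}|\big]\le2e^{\kappa T}\varepsilon(M).
\end{equation}
By Lemma~\ref{lem:tools}, the processes $Y^{v,(M)}$ and their fields converge uniformly in probability. By Lemma~\ref{lem:closure}, the limit satisfies \eqref{eq:system}. Fatou's lemma extends \eqref{eq:cauchy} to the limit in $M'$. Since $Y^{(M)}$ is bounded, this gives Definition~\ref{def:solution}(iii).

The event $\{v=v'\}$ belongs to $\F_{\bar v}$, so $Y^v=Y^{v'}$ on it by part (a) of H.$k$ and the two limits taken. The quadratic variation of $Y^v-Y^{v'}$ then shows that $Z^v=Z^{v'}$ a.e.\ on it.

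Lemma~\ref{lem:count} gives $u^*\in\Uf_{v,\eta}$. Along $u^*$, \eqref{eq:paste} shows that $(P,V)$ solves the BSDE with costs, so $R_\eta^{v,u^*}=Y^v_\eta$. If $u$ is any control for which $\tilde P$ exists, then $\tilde P-P$ satisfies \eqref{eq:Delta} with $x=R^{v,u}_\eta-Y^v_\eta$, $I=G$ and $\varphi=0$. Its terminal value is non-positive, so $x\le0$. Finally, under the last condition in the theorem, the case $\eta=T$ gives $\xi^v\le Y^v_T=\xi^{u^*}-\Xi_T^{u^*}\le\xi^v$.
\end{proof}

\begin{cor}\label{cor:linear}
Let $u\in\Uf$, and define $P,V,\Xi^u$ from $(v,\eta)=(\emptyset,0)$. Let $\zeta\in\Theta^u$, and let $\varphi$ be progressive with $\E^\zeta\int_0^T|\varphi_t|dt<\infty$. If $\zeta\cdot V+\varphi\le f^u(\cdot,P,V)$, then
\[
\E^\zeta\Big[\xi^u+\int_0^T\varphi_tdt-\Xi^u_T\Big]\le Y_0^\emptyset.
\]
If $u$ is greedy, the statement also holds with both inequalities reversed.
\end{cor}

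\begin{proof}
By \eqref{eq:paste}, $P_t+\int_0^t\varphi\,ds\le Y^\emptyset_0+\Xi^u_t+\int_0^tV\,dW^\zeta$. Localize the stochastic integral and take expectations. Then pass to the limit, using that $P$ is of class (D), that $\Xi^u$ is non-decreasing and that $P_T\ge\xi^u$. In the greedy case $G=0$ and $P_T=\xi^u$, so the argument can be reversed.
\end{proof}

\section{Application to robust impulse control}\label{sec:robust}

Let $\mathbb D$ be the space of c\`adl\`ag paths $x:[0,T]\to\R^d$, and put $\|x\|_t:=\sup_{s\le t}|x_s|$. Let $A$ be a separable metric space. All coefficients are jointly Borel and depend at time $t$ only on the path up to $t$.

\begin{defn}
A function $F$ on $[0,T]\times\mathbb D$ is \emph{regular} if it is bounded on bounded sets, and $\int_0^T|F(t,x^i)-F(t,\tilde x^i)|^2dt\to0$ whenever $x^i,\tilde x^i$ are uniformly bounded and $\int_0^T|x^i_t-\tilde x^i_t|dt\to0$.
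\end{defn}

A locally bounded function of $(t,x_t)$ that is continuous in $x_t$ is regular. So is a locally Lipschitz function of finitely many regular functions.

\begin{ass}\label{ass:sde}
There are constants $C,K_\Gamma,\delta>0$ and $p\ge0$, and an action $a_0\in A$, such that the following hold.
\begin{enumerate}[(i)]
\item The functions $\mu$ and $\sigma$ take values in $\R^d$ and $\R^{d\times d}$, are $C$-Lipschitz for $\|\cdot\|_t$, and are bounded by $C(1+\|x\|_t)$. Moreover,
\[
\Big(\int_0^t|\mu(s,x)-\mu(s,x')|ds\Big)^2+\int_0^t|\sigma(s,x)-\sigma(s,x')|^2ds\le C\int_0^t|x_s-x'_s|^2ds.
\]
\item $|\Gamma(t,x,b)|\le K_\Gamma\vee|x_t|$. On bounded sets of paths, $\Gamma(t,x,b)-\Gamma(t',x',b')\to0$ uniformly as
\[
|t-t'|+|x_t-x'_{t'}|+\int_0^{t\wedge t'}|x_s-x'_s|ds+{\rm dist}(b,b')\to0.
\]
\item The functions $\theta(t,x,a)\in\R^d$ and $\phi(t,x,a)\in\R$ are continuous in $a$. For each $a$, $\theta(\cdot,\cdot,a)$ is regular, and $\phi(\cdot,\cdot,a)$ is the limit of a non-increasing sequence of regular functions.
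\item The function $\psi:\R^d\to[-\infty,\infty)$ is upper semicontinuous, and $\ell:[0,T]\times\R^d\times U\to[\delta,\infty]$ is lower semicontinuous.
\item For all $(t,x)$,
\begin{equation}\label{eq:growth}
x_t\cdot\sigma(t,x)\theta(t,x,a_0)\le C(1+\|x\|_t^2),\qquad \psi(x_t)\vee\phi(t,x,a_0)\le C(1+|x_t|^p).
\end{equation}
\end{enumerate}
\end{ass}

By Baire's theorem, the last condition in (iii) holds when $\phi(\cdot,\cdot,a)$ is an upper semicontinuous function of $(t,x_t)$. Assumption~\ref{ass:sde} is in force from now on.

Let $X^\emptyset$ solve $dX_t=\mu(t,X)dt+\sigma(t,X)dW_t$ with $X_0=x_0$. For $\tau\in\T_{\bar v}$, the process $X^{v\circ(\tau,\beta)}$ equals $X^v$ before $\tau$, equals $\Gamma(\tau,X^v,\beta)$ at $\tau$, and solves the same equation afterwards. These processes exist and are unique by the Lipschitz condition. For $u\in\Uf$ we put $X^u_t:=X_t^{u(t)}$. By pathwise uniqueness, outside a null set $X^u=X^{u'}$ on $[0,t]$ whenever $u(t)=u'(t)$.

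\begin{defn}
For $u\in\Uf$, the set $\A^u$ consists of the progressive $A$-valued processes $\alpha$ such that $\zeta_t:=\theta(t,X^u,\alpha_t)$ satisfies $\int_0^T|\zeta_t|^2dt<\infty$ a.s., $\E[D_T^\zeta]=1$ and
\[
\E^\zeta\Big[\|X^u\|_T^p+\int_0^T\phi^+(t,X^u,\alpha_t)dt\Big]<\infty.
\]
We write $\Q^{u,\alpha}:=\Q^\zeta$, and define $J(u,\alpha)\in[-\infty,\infty)$ by \eqref{eq:J}. A \emph{strategy} of nature is a map $u\mapsto\alpha[u]\in\A^u$ such that $\alpha[u]_t=\alpha[u']_t$ for a.e.\ $(t,\omega)$ with $u(t)=u'(t)$.
\end{defn}

If $\psi$ and $\phi(\cdot,\cdot,a_0)$ are bounded from above, we can take $p=0$, and the moment condition is void.

\subsection{Estimates for the state}

\begin{lem}\label{lem:moments}
Fix $C_0>0$ and a non-decreasing function $\gamma:\R_+\to\R_+$. Consider all pairs of a control $u\in\Uf$ and a progressive $\zeta$ with
\[
|\zeta_t|\le\gamma(\|X^u\|_t),\qquad X^u_t\cdot\sigma(t,X^u)\zeta_t\le C_0(1+\|X^u\|_t^2).
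\]
The densities $D^\zeta_T$ have mean one and are uniformly integrable. For each $q\ge0$ there is a constant $C$, independent of $(u,\zeta)$, such that
\[
\E^\zeta\big[\|X^u\|_T^q\,\big|\,\F_\eta\big]\le C(1+\|X^u\|^q_\eta),\qquad\eta\in\T.
\]
\end{lem}

\begin{proof}
Write $X:=X^u$. For $r>K_\Gamma\vee|x_0|$, let $\rho_r:=\inf\{t:|X_t|>r\}\wedge T$. The bound on $\Gamma$ gives $\|X\|_{\rho_r}\le r$, so $\zeta^r:=\zeta\one_{[0,\rho_r]}$ is bounded. For $n\ge3$, the function $\Phi(x):=((|x|^2-K_\Gamma^2)^+)^n$ is $C^2$. Its gradient is a non-negative multiple of $x$, and interventions do not increase it. Hence, for $\eta\le t\le\rho_r$,
\[
\Phi(X_t)\le\Phi(X_\eta)+C\int_\eta^t(1+\|X\|_s^{2n})ds+\int_\eta^t\nabla\Phi(X_s)\cdot\sigma(s,X)dW_s^{\zeta^r}.
\]
The last integrand is bounded by $C(1+\|X\|_s^{2n})$. Squaring and using the inequalities of Doob and Gr\"onwall, we get
\[
\E^{\zeta^r}\big[\|X\|_{\rho_r}^{4n}\,\big|\,\F_\eta\big]\le C(1+\|X\|_\eta^{4n}),
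\]
with $C$ independent of $r$. In particular $\Q^{\zeta^r}(\rho_r<T)\le C/r$. On $\{\rho_r=T\}$ we have $D_T^\zeta=D_T^{\zeta^r}$, so $\E[D_T^\zeta]=1$. Then $\Q^\zeta=\Q^{\zeta^r}$ on $\F_{\rho_r}$, and the moment bound follows by monotone convergence and Jensen's inequality. Finally, $\Q^\zeta(B)\le C/r+e^{T\gamma(r)^2/2}\,\Prob(B)^{1/2}$ for every event $B$. This gives uniform integrability.
\end{proof}

\begin{lem}\label{lem:flow}
Let $v_i\approx v_i'$. Then $\int_0^T|X^{v_i}_t-X^{v_i'}_t|^2dt\to0$. Moreover, $X^{v_i}_{\tau_i}-X^{v_i'}_{\tau_i'}\to0$ whenever $\tau_i\in\T_{\bar v_i}$, $\tau_i'\in\T_{\bar v_i'}$ and $\tau_i-\tau_i'\to0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:moments} with $\zeta=0$, all moments of the states are uniformly bounded. Thus the convergences below also hold in mean square. By linear growth, the increments of $X^{v_i}$ between two stopping times in $[\bar v_i,T]$ tend to $0$ if the distance between these times does. It therefore suffices to prove that
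\[
\int_0^T|X^{v_i}_t-X^{v_i'}_t|^2dt+\sup_{t\ge\bar v_i\vee\bar v_i'}|X^{v_i}_t-X^{v_i'}_t|^2\to0.
\]
We use induction on the length of the controls, the case of length $0$ being trivial.

Let $w_i=v_i\circ(\tau_i,\beta_i)\approx w_i'=v_i'\circ(\tau_i',\beta_i')$, where $\tau_i=\bar w_i$ and $\tau_i'=\bar w_i'$. Put $\eta_i:=\tau_i\vee\tau_i'$ and $\Delta^i:=X^{w_i}-X^{w_i'}$. The lemma for $v_i,v_i'$ and the continuity of $\Gamma$ give $X^{w_i}_{\tau_i}-X^{w_i'}_{\tau_i'}\to0$, and hence $\Delta^i_{\eta_i}\to0$. Before $\tau_i\wedge\tau_i'$ we have $\Delta^i=X^{v_i}-X^{v_i'}$. Consequently
\[
\epsilon_i:=\E\Big[|\Delta^i_{\eta_i}|^2+\int_0^{\eta_i}|\Delta^i_s|^2ds\Big]\to0.
\]
By Assumption~\ref{ass:sde}(i) and Doob's inequality, $e_i(t):=\E[\sup_{s\le t}\one_{\{s\ge\eta_i\}}|\Delta^i_s|^2]$ satisfies $e_i(t)\le C\epsilon_i+C\int_0^te_i(s)ds$. Thus $e_i(T)\to0$.
\end{proof}

In particular, if $F$ is regular and $v_i\approx v_i'$, then $\int_0^T|F(t,X^{v_i})-F(t,X^{v_i'})|^2dt\to0$.

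\subsection{The associated systems of reflected BSDEs}

We begin with the case in which one system suffices. Its hypotheses follow from Assumption 5.1 of \cite{P21}.

\begin{prop}\label{prop:compact}
Suppose in addition that $A$ is compact and that $\psi$ and $\ell$ are finite and continuous. Suppose that $\theta$ and $\phi$ are regular uniformly in $a$, that is, with $\max_a$ in the bound and inside the integral. Suppose finally that \eqref{eq:growth} holds with every $a$ in place of $a_0$, and with $|\psi|,|\phi|$ in place of $\psi,\phi$.

Then every progressive $A$-valued process belongs to $\A^u$, and \eqref{eq:system} has a unique solution for $\Theta^u_t:=\theta(t,X^u,A)$ and
\[
\xi^u:=\psi(X^u_T),\qquad c^v(t,b):=\ell(t,X^v_t,b),\qquad f^u(t,z):=\min_{a\in A}\{\theta(t,X^u,a)\cdot z+\phi(t,X^u,a)\}.
\]
If $u^*$ is the greedy control and $\alpha^*_t$ attains the minimum in $f^{u^*}(t,Z_t^{u^*(t)})$, then
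\[
Y_0^\emptyset=J(u^*,\alpha^*)=\min_\alpha J(u^*,\alpha)=\sup_u\inf_\alpha J(u,\alpha).
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:moments} gives admissibility, tameness and Assumption~\ref{ass:data}(iv). The driver is dominated by $\Theta^u$, and causality is inherited from $X^u$. Assumption~\ref{ass:data}(iii) follows from Lemma~\ref{lem:flow} and the Cauchy--Schwarz inequality. So Theorem~\ref{thm:system} applies.

Use Corollary~\ref{cor:linear} with $\zeta=\theta(\cdot,X^u,\alpha)$ and $\varphi=\phi(\cdot,X^u,\alpha)$. It gives $J(u,\alpha)\le Y_0^\emptyset$ for any $u$ when $\alpha$ attains the minimum in $f^u(\cdot,V)$. It also gives $J(u^*,\alpha)\ge Y_0^\emptyset$ for every $\alpha$.
\end{proof}

We return to the general case and approximate the data from above. Let $a_0,a_1,\dots$ be dense in $A$, and put $\theta_j:=\theta(\cdot,\cdot,a_j)$. For $m\ge1$, choose regular functions $\phi_j^m\downarrow\phi(\cdot,\cdot,a_j)$, and finite continuous functions $\psi^m\downarrow\psi$ and $\ell^m\uparrow\ell$. By truncation we can arrange that
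\[
\phi_j^m\ge-m,\qquad\psi^m\ge-m,\qquad\psi^m(x_t)\vee\phi_0^m(t,x)\le C(1+|x_t|^p),\qquad\ell^m\ge\delta.
\]
Below, functions of $(t,x)$ are evaluated at $(t,X^u)$. Put $r_0^m:=0$, $r_j^m:=|\theta_j-\theta_0|+(\phi_j^m)^+$ for $j\ge1$, and
\[
\chi_j^m:=(m+1-r_j^m)^+\wedge1,\qquad H_j^m(z):=\theta_j\cdot z+\phi_j^m.
\]
The data at level $m$ are $\xi^{u,m}:=\psi^m(X^u_T)$, $c^{v,m}(t,b):=\ell^m(t,X_t^v,b)$ and
\[
f^{u,m}(t,z):=\min_{0\le j\le m}\ \min_{0\le\lambda\le\chi_j^m}\big\{(1-\lambda)H_0^m(z)+\lambda H_j^m(z)\big\}.
\]
Let $\Theta^{u,m}_t$ be the closed ball with centre $\theta_0(t,X^u)$ and radius $m+1$. The weights $\chi^m_j$ switch an action off gradually, which preserves continuity in the control. We record two properties of the driver.
\begin{enumerate}
\item[(F1)] If $j\le i\le m$ and $r_j^i\le i$, then $f^{u,m}\le H^m_j\le H_j^i$.
\item[(F2)] For every $z$ there is a $j\le m$ with $r_j^m\le m+1$ and $H_j^m(z)\le f^{u,m}(t,z)$.
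\end{enumerate}
The first holds because $\chi_j^m=1$ in that case. For the second, take a minimizing pair $(j,\lambda)$. If $\lambda>0$ and $H_j^m(z)<H_0^m(z)$, this $j$ will do. Otherwise the index $0$ will do.

\begin{prop}\label{prop:levels}
For every $m$, the system \eqref{eq:system} with the level $m$ data has a unique solution $(Y^{v,m},Z^{v,m},K^{v,m})_{v\in\V}$. The processes $Y^{v,m}$, their fields $h^{v,m}$ and their barriers $S^{v,m}$ are non-increasing in $m$.
\end{prop}

\begin{proof}
The family $(\Theta^{u,m})_u$ is tame by Lemma~\ref{lem:moments}, \eqref{eq:growth} and the linear growth of $\sigma$. The driver is the minimum of the finitely many affine functions $(1-\chi_j^m)H_0^m+\chi_j^mH_j^m$, $j\le m$. Their coefficients are regular and their slopes lie in $\Theta^{u,m}$. Also $-m\le f^{u,m}(t,0)\le C(1+|X^u_t|^p)$. Thus Assumption~\ref{ass:data} follows as in Proposition~\ref{prop:compact}.

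The level $m$ data also satisfy Assumption~\ref{ass:data} with the larger sets $\Theta^{u,m+1}$. By uniqueness, this leads to the same solution. As $m$ grows, $H^m_j$ decreases and $\chi_j^m$ increases, so $f^{u,m}$ decreases. So do $\xi^{u,m}$ and $-c^{v,m}$. Lemma~\ref{lem:comparison} now gives the monotonicity.
\end{proof}

From here on, the second superscript denotes the level. We put
\[
Y^v:=\inf_mY^{v,m},\qquad h^v:=\inf_mh^{v,m}.
\]
These limits may be discontinuous and may take the value $-\infty$. We do not claim that they solve a BSDE.

\subsection{Optimal robust impulse controls}

We say that $\alpha$ has \emph{order $i$ for $u$} if $\alpha_t=a_{j_t}$, where $j$ is progressive, $j_t\le i$ and $r^i_{j_t}(t,X^u)\le i$. Then $\theta(\cdot,X^u,\alpha)\in\Theta^{u,i}$ and $|\phi^i_{j_t}|\le i+C(1+|X^u_t|^p)$. Hence $\alpha\in\A^u$ by Lemma~\ref{lem:moments}. A process of order $i$ also has every higher order.

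The following lemma selects one intervention that works for all levels at once.

\begin{lem}\label{lem:step}
Let $w\in\V$. Let $\rho_m$ be the first time in $[\bar w,T]$ at which $Y^{w,m}=S^{w,m}$, or $\infty$ if there is none, and put $\tau:=\liminf_m\rho_m$. There is a $\beta\in\I(\tau\wedge T)$ such that, for all $i$, all $\alpha$ of order $i$ for $w$ and all $B\in\F_{\bar w}$,
\begin{equation}\label{eq:step}
\E^{w,\alpha}[\one_BY^w_{\bar w}]\le\E^{w,\alpha}\Big[\one_B\Big(\int_{\bar w}^{\tau\wedge T}\phi^i_{j_t}dt+\one_{\{\tau\le T\}}(h^w-c^{w,i})(\tau,\beta)+\one_{\{\tau=\infty\}}\xi^{w,i}\Big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Put $S^{w,m}_\infty:=\xi^{w,m}$. Then $S^{w,m}$ is continuous on the compact set $[\bar w,T]\cup\{\infty\}$ and non-increasing in $m$. Let $\rho_{l,m}:=\min_{l\le k\le m}\rho_k$. These are stopping times, and so is $\tau=\lim_l\lim_m\rho_{l,m}$. We claim that
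\begin{equation}\label{eq:key}
Y^{w,m}_{\rho_{l,m}\wedge T}\le S^{w,n}_{\rho_{l,m}},\qquad n\le l\le m.
\end{equation}
Indeed, at each $\omega$ we have $\rho_{l,m}=\rho_k$ for some $k\in[l,m]$. For this $k$,
\[
Y^{w,m}_{\rho_k\wedge T}\le Y^{w,k}_{\rho_k\wedge T}=S^{w,k}_{\rho_k}\le S^{w,n}_{\rho_k},
\]
where the equality follows from the terminal condition when $\rho_k=\infty$. By \eqref{eq:key} and the continuity of $S^{w,n}$,
\begin{equation}\label{eq:limsup}
\limsup_{l\to\infty}\,\limsup_{m\to\infty}\,Y^{w,m}_{\rho_{l,m}\wedge T}\le\Pi:=\inf_nS_\tau^{w,n}.
\end{equation}

On $\{\tau\le T\}$, the sets $\{b\in U:(h^{w,n}-c^{w,n})(\tau,b)\ge\Pi\}$ are non-empty, compact and decreasing in $n$. Let $\beta$ be an $\F_{\tau\wedge T}$-measurable selection of their intersection, with $\beta:=b_0$ on $\{\tau=\infty\}$. For every $i$ we then have $\Pi\le(h^w-c^{w,i})(\tau,\beta)$ on $\{\tau\le T\}$, and $\Pi\le\xi^{w,i}$ on $\{\tau=\infty\}$.

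Let $\alpha$ have order $i$ and let $i\le l\le m$. The process $K^{w,m}$ vanishes up to $\rho_m\wedge T$. By (F1), $Y^{w,m}+\int_{\bar w}^\cdot\phi^i_{j_t}dt$ is a local $\Q^{w,\alpha}$-submartingale up to that time, and it is of class (D). Since $\rho_{l,m}\le\rho_m$,
\[
\E^{w,\alpha}[\one_BY^w_{\bar w}]\le\E^{w,\alpha}[\one_BY^{w,m}_{\bar w}]\le\E^{w,\alpha}\Big[\one_B\Big(Y^{w,m}_{\rho_{l,m}\wedge T}+\int_{\bar w}^{\rho_{l,m}\wedge T}\phi^i_{j_t}dt\Big)\Big].
\]
All the $Y^{w,m}$ lie below the continuous process $Y^{w,i}$, which is of class (D). We may therefore apply Fatou's lemma, first as $m\to\infty$ and then as $l\to\infty$. Together with \eqref{eq:limsup}, this gives \eqref{eq:step}.
\end{proof}

We now define a control $u^*=(\tau^*_n,\beta^*_n)_{n\ge1}$. Put $w_0:=\emptyset$ and $\tau^*_0:=0$. Given $w_n$, let $(\tau,\beta)$ be the pair from Lemma~\ref{lem:step} for $w=w_n$, and set
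\begin{equation}\label{eq:ustar}
(\tau^*_{n+1},\beta^*_{n+1}):=\begin{cases}(\tau,\beta)&\text{if }\tau_n^*<\infty,\\(\infty,b_0)&\text{otherwise,}\end{cases}\qquad w_{n+1}:=w_n\circ(\tau^*_{n+1}\wedge T,\beta^*_{n+1}).
\end{equation}

\begin{lem}\label{lem:ustar}
If $Y_0^\emptyset>-\infty$, then $u^*\in\Uf$, and $Y_0^\emptyset\le J(u^*,\alpha)$ for every $\alpha$ of finite order for $u^*$.
\end{lem}

\begin{proof}
Let $u_k\in\Uf$ be $u^*$ cut after $k$ interventions, and let $\alpha$ have order $i$ for $u_k$. For $n<k$, switch $\alpha$ to $a_0$ at time $\tau^*_{n+1}\wedge T$. The result has order $i$ for $w_n$, and its measure agrees with $\Q^{u_k,\alpha}$ on $\F_{\tau^*_{n+1}\wedge T}$. Apply \eqref{eq:step} to it with $B=\{\tau^*_n<\infty\}$. On $\{\tau^*_{n+1}<\infty\}$ we have $h^{w_n}(\tau^*_{n+1},\beta^*_{n+1})=Y^{w_{n+1}}_{\bar w_{n+1}}$. Chaining the $k$ inequalities and using $Y^{w_k}\le Y^{w_k,i}$, we obtain
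\begin{equation}\label{eq:chain}
Y_0^\emptyset\le\E^{u_k,\alpha}\Big[\one_{\{\tau_k^*<\infty\}}Y^{w_k,i}_{\bar w_k}+\one_{\{\tau^*_k=\infty\}}\psi^i(X_T^{u_k})+\int_0^{\tau_k^*\wedge T}\phi^i_{j_t}dt-\Xi_T^{u_k,i}\Big],
\end{equation}
where $\Xi^{u_k,i}$ is the accumulated cost at level $i$.

Take first $\alpha\equiv a_0$ and $i=1$. The first three terms have expectations bounded in $k$, by Definition~\ref{def:solution}(iii) and Lemma~\ref{lem:moments}. Hence $\delta k\,\Q^{u_k,a_0}(\tau^*_k<\infty)\le C-Y_0^\emptyset$. Lemma~\ref{lem:tools}(a) gives $\Prob(\tau_k^*<\infty)\to0$, so $u^*\in\Uf$.

Now let $\alpha$ have order $i$ for $u^*$. Switching it to $a_0$ at $\tau_k^*\wedge T$ shows that \eqref{eq:chain} holds with $\E^{u^*,\alpha}$. Under this measure the variables $Y^{w_k,i}_{\bar w_k}$ are uniformly integrable, by Definition~\ref{def:solution}(iii) and causality. So the first term vanishes as $k\to\infty$. By dominated and monotone convergence,
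\[
Y_0^\emptyset\le\E^{u^*,\alpha}\Big[\psi^i(X_T^{u^*})+\int_0^T\phi^i_{j_t}dt-\Xi_T^{u^*,i}\Big].
\]
The same holds for every larger $i$, and the right-hand side decreases to $J(u^*,\alpha)$.
\end{proof}

\begin{lem}\label{lem:dense}
For every $u\in\Uf$, the infimum of $J(u,\cdot)$ over $\A^u$ equals its infimum over the processes of finite order.
\end{lem}

\begin{proof}
Let $\alpha\in\A^u$ and $X:=X^u$. Write $\theta(\alpha)$ and $\phi(\alpha)$ for the coefficients along $(X,\alpha)$, and $\Xi$ for the total cost in \eqref{eq:J}. For $r>K_\Gamma\vee|x_0|$, let
\[
\rho:=\inf\Big\{t:K_\Gamma\vee\|X\|_t+\int_0^t\phi^+(\alpha_s)ds\ge r\Big\}\wedge T.
\]
The process in braces is continuous by the bound on $\Gamma$, so it is at most $r$ at time $\rho$.

We define $\alpha^i$ of order $i$. Among the indices $j\le i$ with $r_j^i\le i$, take the least one that minimizes
\[
|\theta(t,X,a_j)-\theta(\alpha_t)|+|\phi(t,X,a_j)-\phi(\alpha_t)|.
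\]
Put $\alpha^i_t:=a_j$ if $t<\rho$ and this minimum is at most $1$. Otherwise put $\alpha_t^i:=a_0$. At a given $(t,\omega)$, each index is allowed for all large $i$. By continuity in the action, $(\theta,\phi)(\alpha^i_t)\to(\theta,\phi)(\alpha_t)$ pointwise on $[0,\rho)$. Moreover,
\[
|\theta(\alpha^i)|\le1+|\theta(\alpha)|+|\theta_0|,\qquad\phi(\alpha^i)\le1+\phi^+(\alpha)+C(1+|X|^p).
\]
Hence the densities $D^i$ of $\Q^{u,\alpha^i}$ on $\F_\rho$ converge in probability to the density $D$ of $\Q^{u,\alpha}$ on $\F_\rho$.

After $\rho$, the process $\alpha^i$ equals $a_0$. By \eqref{eq:growth} and the conditional bound in Lemma~\ref{lem:moments}, $J(u,\alpha^i)\le\E[D^iF_r(\alpha^i)]$, where
\[
F_r(\alpha'):=\int_0^\rho\phi(\alpha'_t)dt+\one_{\{\rho=T\}}(\psi(X_T)-\Xi)+\one_{\{\rho<T\}}C(1+\|X\|_\rho^p)
\]
and $C$ depends on neither $i$ nor $r$. The variables $F_r(\alpha^i)$ and $F_r(\alpha)$ are bounded above by a constant $C_r$. By Fatou's lemma in $t$, $\limsup_iF_r(\alpha^i)\le F_r(\alpha)$. Apply Fatou's lemma to $D^i(C_r-F_r(\alpha^i))$. Since $\E[D^i]=\E[D]=1$, this gives
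\[
\limsup_{i\to\infty}J(u,\alpha^i)\le\E^{u,\alpha}[F_r(\alpha)].
\]
Almost surely $\rho=T$ for large $r$, and then $F_r(\alpha)$ is the payoff in \eqref{eq:J}. For all $r$, $F_r(\alpha)$ is bounded above by the $\Q^{u,\alpha}$-integrable variable $C(1+\|X\|_T^p)+\int_0^T\phi^+(\alpha_t)dt$. A last application of Fatou's lemma gives $\limsup_r\E^{u,\alpha}[F_r(\alpha)]\le J(u,\alpha)$.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:sde}, the robust impulse control problem has an optimal control and the game has a value:
\[
\max_{u\in\Uf}\,\inf_{\alpha\in\A^u}J(u,\alpha)=\inf_{\alpha[\cdot]}\,\sup_{u\in\Uf}J(u,\alpha[u])=\lim_{m\to\infty}Y_0^{\emptyset,m}\in[-\infty,\infty).
\]
The infimum in the middle is taken over the strategies of nature. If the value is finite, the control $u^*$ in \eqref{eq:ustar} belongs to $\Uf$ and is optimal.
\end{thm}

\begin{proof}
Fix $m$. For $u\in\Uf$, let $j_t$ be the least index that satisfies (F2) at $z=Z_t^{u(t),m}$, and put $\alpha^m[u]_t:=a_{j_t}$. This process has order $m+1$ for $u$, and $\theta_{j_t}\in\Theta_t^{u,m}$. By Theorem~\ref{thm:system}, $Z^{v,m}=Z^{v',m}$ on $\{v=v'\}$. Hence $\alpha^m[\cdot]$ is a strategy.

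The level $m$ payoff is at least the true payoff. Corollary~\ref{cor:linear}, with $\zeta_t=\theta_{j_t}$ and $\varphi_t=\phi^m_{j_t}$, therefore gives $J(u,\alpha^m[u])\le Y_0^{\emptyset,m}$ for every $u$. Letting $m\to\infty$, we obtain
\[
\sup_u\inf_{\alpha\in\A^u}J(u,\alpha)\le\inf_{\alpha[\cdot]}\sup_uJ(u,\alpha[u])\le Y_0^\emptyset.
\]
If $Y_0^\emptyset=-\infty$, all three terms are equal and every control is optimal. Otherwise Lemmas~\ref{lem:ustar} and~\ref{lem:dense} give $u^*\in\Uf$ and $Y_0^\emptyset\le\inf_{\alpha\in\A^{u^*}}J(u^*,\alpha)$.
\end{proof}

\begin{rem}\label{rem:example}
The infimum over $\alpha$ cannot be replaced by a minimum. Take $d=1$, $\mu=0$, $\sigma=1$, $\Gamma(t,x,b)=x_t$, $\ell=1$, $A=\R$, $\theta(t,x,a)=a$, $\phi=0$ and $\psi=\arctan$. Large negative constant drifts show that the value is $-\pi/2$, and $u=\emptyset$ is optimal. However, $J(\emptyset,\alpha)>-\pi/2$ for every $\alpha\in\A^\emptyset$.
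\end{rem}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Springer, 3rd edition, 2006.

\bibitem{BKY} E.~Bayraktar, I.~Karatzas, and S.~Yao. Optimal stopping for dynamic convex risk measures. \emph{Illinois J. Math.}, 54(3):1025--1067, 2010.

\bibitem{BL} A.~Bensoussan and J.-L. Lions. \emph{Impulse Control and Quasi-Variational Inequalities}. Gauthier-Villars, 1984.

\bibitem{CHMP} F.~Coquet, Y.~Hu, J.~M\'emin, and S.~Peng. Filtration-consistent nonlinear expectations and related $g$-expectations. \emph{Probab. Theory Related Fields}, 123:1--27, 2002.

\bibitem{DHB} F.~Delbaen, Y.~Hu, and X.~Bao. Backward SDEs with superquadratic growth. \emph{Probab. Theory Related Fields}, 150:145--192, 2011.

\bibitem{DHH} B.~Djehiche, S.~Hamad\`ene, and I.~Hdhiri. Stochastic impulse control of non-Markovian processes. \emph{Appl. Math. Optim.}, 61(1):1--26, 2010.

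\bibitem{EK} N.~El~Karoui, C.~Kapoudjian, E.~Pardoux, S.~Peng, and M.~C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.}, 25(2):702--737, 1997.

\bibitem{HZ} S.~Hamad\`ene and J.~Zhang. Switching problem and related system of reflected backward SDEs. \emph{Stochastic Process. Appl.}, 120(4):403--426, 2010.

\bibitem{HS} L.~P. Hansen and T.~J. Sargent. Robust control and model uncertainty. \emph{Amer. Econ. Rev.}, 91(2):60--66, 2001.

\bibitem{HK} I.~Hdhiri and M.~Karouf. Risk sensitive impulse control of non-Markovian processes. \emph{Math. Methods Oper. Res.}, 74:1--20, 2011.

\bibitem{HT} Y.~Hu and S.~Tang. Multi-dimensional BSDE with oblique reflection and optimal switching. \emph{Probab. Theory Related Fields}, 147:89--121, 2010.

\bibitem{JP} J.~J\"onsson and M.~Perninge. Finite horizon impulse control of stochastic functional differential equations. arXiv:2006.09768, 2020.

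\bibitem{KQR} M.~Kobylanski, M.-C. Quenez, and E.~Rouy-Mironescu. Optimal multiple stopping time problem. \emph{Ann. Appl. Probab.}, 21(4):1365--1399, 2011.

\bibitem{PP} E.~Pardoux and S.~Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14:55--61, 1990.

\bibitem{Peng} S.~Peng. Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. \emph{Probab. Theory Related Fields}, 113:473--499, 1999.

\bibitem{P21} M.~Perninge. Finite horizon robust impulse control in a non-Markovian framework and related systems of reflected BSDEs. arXiv:2103.16272, version of March 2021.

\bibitem{P22} M.~Perninge. Non-Markovian impulse control under nonlinear expectation. arXiv:2206.14785, 2022.

\bibitem{RTY} Z.~Ren, N.~Touzi, and J.~Yang. Nonlinear predictable representation and $\mathbb L^1$-solutions of backward SDEs and second-order backward SDEs. arXiv:1808.05816, 2018.

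\end{thebibliography}
\end{document}
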